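\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,left=1in,right=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\TV}{\operatorname{TV}}

\title{Optimal concentration inequalities for the hydrodynamic limit of an $M$-species stochastic particle system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $M$-species particle model for grain boundary coarsening of Klobusicky, Menon and Pego. Particles move on the half-line with velocities determined by their species. Removals at the origin, as well as a random clock, cause randomly chosen particles to change species. We allow arbitrary atomless initial measures, and any compact time interval on which the total selection weights of the kinetic limit stay positive. We prove that the largest Kolmogorov--Smirnov distance between the $n$-particle system and its limit exceeds a fixed multiple of the initial distance by $\eps$ with probability at most $C\exp(-cn\eps^2)$, for all $n$ and $\eps$. If mutations take place in the limit, a lower bound of the same form holds for small $\eps$, so the estimate is optimal up to the values of the constants. For Klobusicky's two-species model, with both species present initially, the upper bound is uniform over all times. The earlier bound, $C\eps^{-2}\exp(-cn\eps^5)$, was restricted to that model and to compactly supported Lipschitz densities. The proof combines a stability estimate for cumulative functions along characteristics with a chaining inequality for martingales.
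\end{abstract}

\section{Introduction}

When a planar cellular network moves by curvature, the area $A$ of a cell with $s$ sides obeys the law of von Neumann \cite{vN} and Mullins \cite{Mul},
\begin{equation}
\frac{dA}{dt}=c(s-6).
\end{equation}
Cells with few sides therefore disappear, and each disappearance changes the number of sides of the neighboring cells. Mean field descriptions of this process \cite{Bee,Fly,Fra,Mar} consist of one transport equation for each number of sides. The equations are coupled through source terms proportional to the flux of cells through zero area. A well-posedness theory for Fradkov's version is given in \cite{HHNV}.

The $M$-species model of Klobusicky, Menon and Pego \cite{KMP} is a stochastic particle system underlying such equations. A particle of Species $\sigma$ moves on $(0,\infty)$ with velocity $v_\sigma$. On reaching the origin it is removed, and several randomly chosen particles change species. Further mutations are triggered by a random clock. The kinetic equations were shown in \cite{KMP} to be well posed for bounded continuous densities. A hydrodynamic limit based on compactness appears in the thesis \cite{Kthesis}, as described in \cite{KM,KMP}.

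To our knowledge, rates of convergence have been obtained only for two simplified systems. Klobusicky and Menon \cite{KM} treated a one-species thinning process through an urn representation. Their bound, in the bounded Lipschitz metric, has exponent $n\eps^2$ and a prefactor given by covering numbers. Klobusicky \cite{K} treated the two-species model, in which Species 1 moves to the left, Species 2 is at rest, and each removal converts one particle from Species 2 to Species 1. The main result of that paper \cite[Theorem 4]{K} compares the empirical measures $\mu^n$ with their limit $\mu$ in the sum $d$ of the Kolmogorov--Smirnov (KS) distances of the species:
\begin{equation}\label{old}
\prob\Big(\sup_{t\le T}d(\mu^n(t),\mu(t))\ge\eps\Big)\le\frac C{\eps^2}\exp(-cn\eps^5).
\end{equation}
Here the initial densities are Lipschitz and compactly supported, the particles start at their quantiles, $\eps$ is small, $n>n(\eps)$, and $T$ precedes the time at which Species 2 is exhausted. The extension to $M$ species is stated in \cite{K} as a goal.

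In this paper we carry out that extension and find the correct exponent. Let the initial data be atomless measures, with no assumption on densities or supports. Let $T$ be any time before the kinetic equations run out of particles to select. For particles placed at quantiles or sampled independently from the data, we prove that
\begin{equation}\label{new}
\prob\Big(\sup_{t\le T}d(\mu^n(t),\mu(t))\ge\eps\Big)\le C\exp(-cn\eps^2)
\qquad\text{for all }n\ge1,\ \eps>0 .
\end{equation}
This follows from Theorem \ref{upper}, which allows any initial configuration. If mutations occur in the limit by time $T$, then Theorem \ref{lower} gives the reverse inequality, with other constants, for small $\eps$. For the two-species model with both species present, Theorem \ref{two} shows that the supremum in (\ref{new}) may be taken over all $t\ge0$. The expected error in that model is thus of exact order $n^{-1/2}$, whereas the right side of (\ref{old}) is small only when $\eps$ is at least of order $(\log n/n)^{1/5}$.

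Section \ref{sec:model} defines the model and states the results. We let removed particles continue into the negative half-line, so that the distribution of each species and its total loss are both read from one cumulative function. Section \ref{sec:det} proves a stability estimate for these functions. It rests on two properties of the source terms: they have bounded variation along characteristics, and they vanish when a characteristic reaches the origin. The second property prevents an error in the total loss from feeding back on itself instantly. Section \ref{sec:part} proves Theorem \ref{upper}. We follow the usual pattern for fluid limits, with a stopping time, a martingale estimate and Gronwall's inequality (see \cite{DN}). The martingale estimate uses chaining, in the manner of van de Geer \cite{vdG}, and this removes the prefactor in $\eps$. Section \ref{sec:lower} proves the lower bound by symmetrization, and Section \ref{sec:two} follows the two-species model through its singular time.

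We finish in Section \ref{sec:wp} with existence and uniqueness for the kinetic equations with atomless data. The construction uses an $M$-species version of the discretization in \cite{K}.

\section{Particle model and statement of results}\label{sec:model}

\subsection{The $M$-species particle system}

Let $\cS=\{1,\dots,M\}$. Species $\sigma\in\cS$ has a velocity $v_\sigma\in\R$, and we put
\[
\cS_-=\{\sigma:v_\sigma<0\},\qquad V=1+\max_\sigma|v_\sigma| .
\]
The system starts with $n$ particles in $(0,\infty)$, each moving with the velocity of its species. The empirical measure $\mu^n_\sigma(t)$ gives mass $1/n$ to the position of each particle of Species $\sigma$ present at time $t$. Its total mass is $N^n_\sigma(t)$. Paths are right-continuous.

There are two kinds of events. When a particle of Species $l\in\cS_-$ reaches the origin, it is removed and a \emph{boundary event} of type $l$ occurs. \emph{Interior events}, which have type $0$, occur at rate $nb(N^n(t))$, where $b:[0,1]^M\to[0,\infty)$ is Lipschitz. The choice $b(N)=\beta\sum_sN_s$ attaches a Poisson clock of rate $\beta$ to each particle, as in \cite{KMP}. We write $\cE$ for the set of types and assume that it is nonempty. For a model without interior events, $b=0$, $\cE=\cS_-$, and statements about type $0$ are to be ignored.

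Each type $l\in\cE$ has an integer $K_l\ge1$, weights $w^l_s\in[0,1]$ for $s\in\cS$, and maps $R^l_1,\dots,R^l_{K_l}:\cS\to\cS$. As in \cite{KMP} there are no trivial mutations: $R^l_j(s)\ne s$ whenever $w^l_s>0$. Put
\[
K=\max_lK_l,\qquad D_l(N)=\sum_sw^l_sN_s,\qquad D(N)=\min_{l\in\cE}D_l(N).
\]
At an event of type $l$ we make $K_l$ independent draws from the particles present. In each draw, a given particle of Species $s$ is chosen with probability $w^l_s/(nD_l(N^n))$. If the $j$th particle drawn has Species $s$, it mutates to Species $R^l_j(s)$ and keeps its position.

We use the following conventions in degenerate situations.
\begin{itemize}
\item Particles reaching the origin simultaneously are all removed. Their events are then carried out one at a time, in increasing order of type.
\item If $D_l(N^n)=0$, an event of type $l$ causes no mutation.
\item If the draws of an event are not distinct, at most $K_l$ particles change species according to a fixed, possibly random, rule. Any rule is allowed which ignores positions and is invariant under relabeling of the particles. Doing nothing is one example.
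\end{itemize}
There are at most $n$ boundary events and the rate of interior events is bounded. The system is therefore a piecewise deterministic Markov process \cite{Dav} defined for all $t\ge0$. We let $nL^n_l(t)$ be the number of events of type $l$ in $[0,t]$, and $\Lambda^n=\sum_lL^n_l$.

The \emph{two-species model} of \cite{K} is the case
\begin{equation}\label{twomodel}
M=2,\quad (v_1,v_2)=(-1,0),\quad \cE=\{1\},\quad K_1=1,\quad w^1=(0,1),\quad R^1_1(2)=1 .
\end{equation}

\subsection{The kinetic limit}

For densities, the kinetic equations of \cite{KMP} are
\begin{equation}\label{pde}
\partial_tf_\sigma+v_\sigma\partial_xf_\sigma=\sum_{l\in\cE}\dot L_l\sum_sA^l_{\sigma s}(N)f_s,
\qquad \dot L_0=b(N),\qquad \dot L_l=|v_l|f_l(0,t)\quad(l\in\cS_-),
\end{equation}
with no inflow at the origin. Here $N_s=\int f_s\,dx$ and
\begin{equation}\label{Adef}
A^l_{\sigma s}(N)=\frac{w^l_s}{D_l(N)}\sum_{j=1}^{K_l}\big(\one\{R^l_j(s)=\sigma\}-\one\{s=\sigma\}\big).
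\end{equation}

We need an integrated form of (\ref{pde}) which makes sense for measures. Suppose that a removed particle keeps its species and its velocity forever, and takes no further part in events. Species $\sigma$ is then described by a measure $\nu_\sigma(t)$ on $\R$. Its restriction to $(0,\infty)$ is $\mu_\sigma(t)$, with mass $N_\sigma(t)$. For $x,y\in\Rb=[-\infty,\infty]$ define
\[
\Phi_\sigma(t,y)=\nu_\sigma\big(t,(-\infty,y+v_\sigma t]\big),\qquad F_\sigma(t,x)=\mu_\sigma\big(t,(0,x]\big),
\]
where $(0,x]$ is empty for $x\le0$. The total loss $L_l$ is the mass of $\nu_l$ on $(-\infty,0]$. Thus
\begin{equation}\label{FL}
F_\sigma(t,x)=\big(\Phi_\sigma(t,x-v_\sigma t)-\Phi_\sigma(t,-v_\sigma t)\big)^+,\qquad
L_l(t)=\Phi_l(t,-v_lt)\quad(l\in\cS_-).
\end{equation}
We also set $L_0(t)=\int_0^tb(N(r))\,dr$ and $\Lambda=\sum_{l\in\cE}L_l$. For an $M$-tuple $\mu$ of measures on $(0,\infty)$ with masses $N$, let
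\[
g^l_\sigma(\mu;x)=\sum_sA^l_{\sigma s}(N)\,\mu_s((0,x]).
\]

We call $\bar\mu=(\bar\mu_1,\dots,\bar\mu_M)$ \emph{admissible} if the $\bar\mu_\sigma$ are atomless nonnegative measures on $(0,\infty)$ whose masses satisfy $\sum_\sigma\bar N_\sigma=1$ and $D(\bar N)>0$. Their cumulative functions are denoted $\bar F_\sigma$.

\begin{defn}\label{soldef}
A solution on $[0,T]$ with admissible data $\bar\mu$ is a family of nonnegative measures $\nu_\sigma(t)$, of total mass one, such that each $\Phi_\sigma$ is continuous on $[0,T]\times\Rb$, each $L_l$ is nondecreasing, $D(N(t))>0$, and
\begin{equation}\label{kin}
\Phi_\sigma(t,y)=\bar F_\sigma(y)+\sum_{l\in\cE}\int_0^tg^l_\sigma(\mu(r);y+v_\sigma r)\,dL_l(r).
\end{equation}
\end{defn}

This includes the positive mild solutions of \cite{K,KMP}, as long as $D>0$. To see this, write Duhamel's formula for (\ref{pde}), with the densities on its right side extended by zero to $x<0$. Use the formula to define the density of $\nu_\sigma(t)$ on all of $\R$. At $x<0$ it gives $f_\sigma(0,t-x/v_\sigma)$ if $v_\sigma t\le x$, and zero otherwise. For $\sigma\in\cS_-$ the mass on the negative half-line is therefore $|v_\sigma|\int_0^tf_\sigma(0,r)\,dr$, and integrating the formula in $x$ gives (\ref{kin}).

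The only measure of regularity that we use is
\[
q(\mu,h)=\sum_\sigma\sup_x\mu_\sigma([x,x+h]).
\]
Throughout, $Q$ is a nondecreasing function with $Q(0+)=0$ and $q(\bar\mu,h)\le Q(h)$. Such a function exists because the data are finite and atomless.

\begin{theorem}\label{wp}
For admissible $\bar\mu$ there are $T_*\in(0,\infty]$ and a solution on $[0,T_*)$ such that $D(N(t))\to0$ as $t\uparrow T_*$ if $T_*<\infty$. Every solution with data $\bar\mu$ is a restriction of this one. Moreover,
\begin{equation}\label{apriori}
q(\mu(t),h)\le Q(h),\qquad \Lambda(t')-\Lambda(t)\le Q(V(t'-t))+\|b\|_\infty(t'-t)
\end{equation}
for $h>0$ and $0\le t<t'<T_*$.
\end{theorem}

For the model (\ref{twomodel}) with $\bar N_1,\bar N_2>0$, the solution is given by the renewal formula of \cite[Theorem 1]{K}. Let $G=\bar F_2/\bar N_2$ and $L=\sum_{j\ge0}\bar F_1*G^{*j}$, with Stieltjes convolutions. The series converges locally uniformly, since $G^{*j}(t)\le\exp(t)(\int\exp(-x)\,dG(x))^j$. Hence $L$ is continuous, nondecreasing and unbounded, and
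\[
L(t)=\bar F_1(t)+\int_0^tG(t-r)\,dL(r).
\]
As long as $L(t)<\bar N_2$, substitution shows that (\ref{kin}) is solved by
\begin{equation}\label{explicit}
\Phi_1(t,y)=\bar F_1(y)+\int_0^tG(y-r)\,dL(r),\qquad \Phi_2(t,y)=\bar F_2(y)-G(y)L(t),
\end{equation}
with $L_1=L$. Thus $T_*$ is the first time at which $L=\bar N_2$, and it is finite. For this model we use (\ref{explicit}) also at $t=T_*$, and set $\Phi_\sigma(t,\cdot)=\Phi_\sigma(T_*,\cdot)$ for $t>T_*$. After $T_*$, Species 2 is empty and Species 1 drifts out through the origin. This agrees with our convention for the particle system.

\subsection{Main results: upper and lower concentration bounds}

As in \cite{K}, we use the metric
\[
d(\mu,\mu')=\sum_\sigma\sup_x\big|\mu_\sigma((0,x])-\mu'_\sigma((0,x])\big| .
\]
The initial error is denoted $d_0=d(\mu^n(0),\bar\mu)$.

\begin{theorem}\label{upper}
Let $\bar\mu$ be admissible, let $0<T<T_*$, and let $0<\kappa\le\min_{t\le T}D(N(t))$. There are constants $C,c>0$, depending only on the model, $T$, $\kappa$ and $Q$, such that for every $n\ge1$, every deterministic initial configuration and every $\eps>0$,
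\begin{equation}\label{upperineq}
\prob\Big(\sup_{t\le T}d(\mu^n(t),\mu(t))\ge Cd_0+\eps\Big)\le C\exp(-cn\eps^2).
\end{equation}
\end{theorem}

The exponent cannot be improved, however the particles are placed.

\begin{theorem}\label{lower}
Let $\bar\mu$ be admissible, let $T<T_*$, and suppose that $\Lambda(T)>0$. There are constants $C,c,\eps_1>0$, depending on the model, $\bar\mu$ and $T$, such that for every $n\ge1$, every deterministic initial configuration and every $\eps\in(0,\eps_1]$,
\[
\prob\Big(\sup_{t\le T}d(\mu^n(t),\mu(t))\ge\eps\Big)\ge c\exp(-Cn\eps^2).
\]
\end{theorem}

The constants of Theorem \ref{upper} may deteriorate as $T\uparrow T_*$. For the two-species model this can be avoided.

\begin{theorem}\label{two}
In the model (\ref{twomodel}), let $\bar\mu$ be admissible with $\bar N_1,\bar N_2>0$. There are constants $C,c>0$, depending only on $\bar\mu$, such that for every $n\ge1$, every deterministic initial configuration and every $\eps>0$,
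\[
\prob\Big(\sup_{t\ge0}d(\mu^n(t),\mu(t))\ge Cd_0+\eps\Big)\le C\exp(-cn\eps^2).
\]
\end{theorem}

Placing the particles of each species at quantiles gives $d_0=\mathcal O(1/n)$, so the following corollary contains (\ref{new}). Its proof uses the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Mas}. This states that the empirical distribution function $\hat H_j$ of $j$ independent samples from any distribution function $H$ satisfies
\begin{equation}\label{dkw}
\prob(\|\hat H_j-H\|_\infty>x)\le2\exp(-2jx^2).
\end{equation}

\begin{cor}
Let $\bar\mu$ be admissible and $0<T<T_*$. In the setting of Theorem \ref{two}, any $T\in(0,\infty]$ is allowed. Suppose that the initial configurations are deterministic with $\sup_n\sqrt n\,d_0<\infty$, or that the initial species and positions are sampled independently from $\bar\mu$. Then (\ref{new}) holds, and $\mathcal D_n=\sup_{t\le T}d(\mu^n(t),\mu(t))$ is almost surely $\mathcal O(\sqrt{\log n/n})$. If $\Lambda(T)>0$, then
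\[
cn^{-1/2}\le\E\,\mathcal D_n\le Cn^{-1/2}\qquad(n\ge1).
\]
\end{cor}

\begin{proof}
In both cases $\prob(d_0\ge x)\le C\exp(-cnx^2)$ for all $x>0$. This is immediate in the first case. In the second, apply (\ref{dkw}) for each $\sigma$ to the variable which equals the position of a particle if its species is $\sigma$, and $+\infty$ otherwise. Now condition on the initial configuration and apply Theorem \ref{upper} or \ref{two} with $\eps/2$ to obtain (\ref{new}). The almost sure bound follows from the Borel--Cantelli lemma, and the upper bound on the mean follows by integration. For the lower bound, use Theorem \ref{lower} with $\eps=\eps_1n^{-1/2}$. If $T\ge T_*$, use it on a shorter interval on which $\Lambda$ becomes positive.
\end{proof}

\section{Comparison of kinetic equations and approximate solutions}\label{sec:det}

In this section we fix a solution on $[0,T]$ which satisfies (\ref{apriori}) and $D(N(t))\ge\kappa$. Here and in Section \ref{sec:part}, constants depend only on the model, $T$, $\kappa$ and $Q$. Unnumbered constants may change from line to line. Stieltjes integrals $\int_0^t$ are taken over $(0,t]$.

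\subsection{Growth estimates}

From (\ref{Adef}), $|g^l_\sigma|\le K$, and $|A^l_{\sigma s}|\le K/\kappa$ along the solution. The functions $A^l_{\sigma s}$ are bounded and Lipschitz on $\{N\in[0,1]^M:D(N)\ge\kappa/2\}$. Hence, if the masses of $\mu$ and $\mu'$ lie in this set,
\begin{equation}\label{glip}
|g^l_\sigma(\mu;x)-g^l_\sigma(\mu';x)|\le Cd(\mu,\mu').
\end{equation}
Note also that $\kappa\le1$ and $\Lambda(T)\le1+\|b\|_\infty T$.

For $y\in\Rb$ and Borel sets $I\subset\R$, define
\[
\gamma^l_{\sigma,y}(r)=g^l_\sigma(\mu(r);y+v_\sigma r),\qquad
p_{\sigma,I}(r)=\sum_s\mu_s(r,I+v_\sigma r).
\]
We will measure the size of spatial intervals with
\begin{equation}\label{rho}
\rho(I)=\big|I\cap[0,VT+1]\big|+\sum_\sigma\bar\mu_\sigma(I)+\frac K\kappa\sum_\sigma\int_0^Tp_{\sigma,I}(r)\,d\Lambda(r),
\end{equation}
where $|\cdot|$ is Lebesgue measure. Then $1\le\rho(\R)\le C$. By (\ref{apriori}),
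\begin{equation}\label{rhomod}
\rho([x,x+h])\le h+CQ(h),
\end{equation}
so $\rho$ has no atoms. We write $\TV_J$ for total variation over a time interval $J$.

\begin{lemma}\label{growth}
There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following hold for all $\sigma\in\cS$, $t\le T$ and $y<y'$ in $\Rb$. In (b) and (c), $y=\infty$ is also allowed.
\begin{enumerate}
\item[(a)] $\Phi_\sigma(t,y')-\Phi_\sigma(t,y)\le\rho((y,y'])$.
\item[(b)] Each $\gamma^l_{\sigma,y}$ is continuous and bounded by $K$, and $\sum_l\TV_J\gamma^l_{\sigma,y}\le\omega(|J|)$ for all intervals $J\subset[0,T]$.
\item[(c)] If $h>0$ and $y+v_\sigma t\le h$, then $\sum_l|\gamma^l_{\sigma,y}(t)|\le\omega(h)$.
\item[(d)] For $I=(y,y']$, the function $p_{\sigma,I}$ is continuous and bounded by $1$, and $\TV_{[0,T]}p_{\sigma,I}\le C$.
\end{enumerate}
One may take $\omega(h)=C(h+Q(2Vh))$.
\end{lemma}

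\begin{proof}
Part (a) follows by subtracting (\ref{kin}) at $y$ from (\ref{kin}) at $y'$. Part (c) follows from $|\gamma^l_{\sigma,y}(t)|\le(K/\kappa)\,q(\mu(t),h)$.

Equation (\ref{kin}) also gives $|\Phi_s(r,z)-\Phi_s(r',z)|\le K|\Lambda(r)-\Lambda(r')|$. Let $z(r)$ be affine with slope at most $2V$ in absolute value, or identically $\pm\infty$. Let $|J|=h$. On each interval of a partition of $J$, change first the time argument and then the space argument of $\Phi_s$. Since $z$ is monotone, (a), (\ref{rhomod}) and (\ref{apriori}) give
\[
\TV_J\Phi_s(\cdot,z(\cdot))\le\rho(z(J)\cap\R)+K\int_Jd\Lambda\le C(h+Q(2Vh)).
\]
By (\ref{FL}), the function $r\mapsto F_s(r,y+v_\sigma r)$ is the positive part of a difference of two functions of this kind. It is therefore continuous and satisfies a bound of the same form. The case $y=\infty$ covers $N_s(r)$. Part (d) is now immediate. Part (b) follows because $A^l_{\sigma s}$ is bounded and Lipschitz.
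\end{proof}

\subsection{Stability estimates}

A \emph{$\delta$-grid} is a finite set $\cG\subset\Rb$, containing $\pm\infty$, such that the interval between any two consecutive points has $\rho$-measure at most $\delta$. The next lemma concerns functions which approximately satisfy (\ref{kin}) on a grid, with the integrands $\gamma$ of the fixed solution but with their own total losses. These losses may be discontinuous.

\begin{lemma}\label{stab}
There are $\delta_0\in(0,1)$ and $C$ with the following property. Let $\cG$ be a $\delta$-grid with $\delta\le\delta_0$, and let $\theta\le T$. Let $\tilde\Phi_\sigma:[0,\theta]\times\Rb\to[0,1]$ be nondecreasing in $y$. Let $\tilde L_l$ be nondecreasing and right-continuous, with $\tilde L_l(0)=0$. Suppose that for some nondecreasing $\psi\ge0$ and all $t\le\theta$,
\begin{align}
\Big|\tilde\Phi_\sigma(t,y)-\bar F_\sigma(y)-\sum_l\int_0^t\gamma^l_{\sigma,y}\,d\tilde L_l\Big|&\le\psi(t)
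&&(\sigma\in\cS,\ y\in\cG),\label{h1}\\
|\tilde L_l(t)-L_l(t)|&\le|\tilde\Phi_l-\Phi_l|(t,-v_lt)+\psi(t)&&(l\in\cS_-),\label{h2}\\
|\tilde L_0(t)-L_0(t)|&\le\psi(t).\label{h3}
\end{align}
Then for all $t\le\theta$,
\[
\max_\sigma\sup_{y\in\Rb}|\tilde\Phi_\sigma-\Phi_\sigma|(t,y)+\max_l|\tilde L_l(t)-L_l(t)|\le C(\psi(t)+\delta).
\]
\end{lemma}

\begin{proof}
Choose $\delta_0\in(0,1)$ with $\omega(\delta_0)\le1/4$. Put
\[
\ell(t)=\max_l\sup_{r\le t}|\tilde L_l(r)-L_l(r)|,
\]
and $\ell(t)=0$ for $t\le0$. If $\gamma$ is continuous and of bounded variation, then
\begin{equation}\label{ibp}
\int_0^t\gamma\,d(\tilde L_l-L_l)=\gamma(t)(\tilde L_l-L_l)(t)-\int_0^t(\tilde L_l-L_l)\,d\gamma .
\end{equation}
Compare (\ref{h1}) with (\ref{kin}), apply (\ref{ibp}), and split the last integral at $(t-\delta_0)^+$. By Lemma \ref{growth}(b), for $y\in\cG$,
\begin{equation}\label{ongrid}
|\tilde\Phi_\sigma-\Phi_\sigma|(t,y)\le\psi(t)+\Big(\sum_l|\gamma^l_{\sigma,y}(t)|+\frac14\Big)\ell(t)+\omega(T)\,\ell(t-\delta_0).
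\end{equation}
If $y$ lies between consecutive grid points $y^-$ and $y^+$, then monotonicity and Lemma \ref{growth}(a) give
\begin{equation}\label{offgrid}
|\tilde\Phi_\sigma-\Phi_\sigma|(t,y)\le\max_\pm|\tilde\Phi_\sigma-\Phi_\sigma|(t,y^\pm)+\delta .
\end{equation}

Now take $\sigma\in\cS_-$ and $y=-v_\sigma t\in[0,VT]$. Since $\rho$ dominates Lebesgue measure on $[0,VT+1]$, we have $y^+\le y+\delta$. Thus $y^\pm+v_\sigma t\le\delta_0$, and Lemma \ref{growth}(c) gives $\sum_l|\gamma^l_{\sigma,y^\pm}(t)|\le1/4$. Combining (\ref{h2}), (\ref{h3}), (\ref{ongrid}) and (\ref{offgrid}), we find
\[
\max_l|\tilde L_l(t)-L_l(t)|\le2\psi(t)+\delta+\tfrac12\ell(t)+\omega(T)\,\ell(t-\delta_0).
\]
The right side is nondecreasing in $t$, so the left side may be replaced by $\ell(t)$. Hence
\[
\ell(t)\le4\psi(t)+2\delta+2\omega(T)\,\ell(t-\delta_0).
\]
After $\lceil T/\delta_0\rceil$ iterations we obtain $\ell(t)\le C(\psi(t)+\delta)$. Inserting this into (\ref{ongrid}) and (\ref{offgrid}), now for arbitrary $\sigma$ and $y$, completes the proof.
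\end{proof}

We will use Gronwall's inequality in the following form. Let $u,H\ge0$ be nondecreasing and right-continuous on $[0,\theta]$, with $H(0)=0$. Then
\begin{equation}\label{gronwall}
u(t)\le a+\int_0^tu(r-)\,dH(r)\quad(t\le\theta)\qquad\text{implies}\qquad u(\theta)\le a\exp(H(\theta)).
\end{equation}
This follows by iteration, since the set $\{r_1<\dots<r_k\le\theta\}$ has $(dH)^{\otimes k}$-measure at most $H(\theta)^k/k!$.

\section{Comparison of particle system and kinetic equations}\label{sec:part}

\subsection{Estimates for a single event}\label{sec:single}

Define $\Phi^n_\sigma$ and $F^n_\sigma$ for the particle system in the same way as $\Phi_\sigma$ and $F_\sigma$, with removed particles continuing to drift. The identities (\ref{FL}) hold for $\Phi^n$, $F^n$ and $L^n$. Neither drift nor removal changes $\Phi^n$, which therefore varies only through mutations. We will estimate
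\begin{equation}\label{edef}
e(t)=\sup_{r\le t}\max\Big\{\max_\sigma\sup_y|\Phi^n_\sigma-\Phi_\sigma|(r,y),\ |L^n_0(r)-L_0(r)|\Big\}.
\end{equation}
This function is nondecreasing and right-continuous, and it can jump only at event times. We have
\begin{equation}\label{efacts}
|L^n_l(t)-L_l(t)|\le e(t),\qquad d(\mu^n(t),\mu(t))\le2Me(t),\qquad \frac1{2n}\le e(0)\le d_0 .
\end{equation}
The first two bounds follow from (\ref{FL}). The lower bound on $e(0)$ holds because some $\Phi^n_\sigma(0,\cdot)$ has a jump of size at least $1/n$, while $\bar F_\sigma$ is continuous. It lets us absorb errors of order $1/n$ into $e$.

Number the events in the order in which they are carried out. Let $\tau_k$ and $l_k$ be the time and type of the $k$th event, with $\tau_k=\infty$ if there is no such event. Let $\mu^{(k)}$ be the empirical measures of the configuration from which its draws are made. Let $\cF_{k-1}$ be generated by everything preceding these draws, including $\tau_k$ and $l_k$. Finally, let $\xi^\sigma_k(y)$ be the change in $n\Phi^n_\sigma(\cdot,y)$ caused by the event. Then
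\begin{equation}\label{sumxi}
\Phi^n_\sigma(t,y)=\Phi^n_\sigma(0,y)+\frac1n\sum_{k:\,\tau_k\le t}\xi^\sigma_k(y),
\end{equation}
where $\xi^\sigma_k(-\infty)=0$ and $|\xi^\sigma_k(y')-\xi^\sigma_k(y)|\le K$ for all $y,y'$.

Many boundary events may occur at the same instant. The next lemma controls their combined effect.

\begin{lemma}\label{ties}
If $\tau_k\le T$, then $e(\tau_k)+d(\mu^{(k)},\mu(\tau_k))\le Ce(\tau_k-)$, where $C$ depends only on $M$ and $K$.
\end{lemma}

\begin{proof}
Let $t=\tau_k$. By continuity of $\Phi_\sigma$, we have $|\Phi^n_\sigma(t-,y)-\Phi_\sigma(t,y)|\le e(t-)$ for all $y$. Mutations involve only particles in $(0,\infty)$, so $L^n_l(t)=\Phi^n_l(t-,-v_lt)$ for $l\in\cS_-$. Hence both $L^n_l(t)$ and $L^n_l(t-)$ are within $e(t-)$ of $L_l(t)$. The jump of $L^n_0$ is at most $1/n\le2e(t-)$.

It follows that at most $2(M+1)ne(t-)$ events occur at time $t$. Each changes $\Phi^n_\sigma$ by at most $K/n$. The cumulative functions of every configuration encountered at time $t$ are therefore within $(1+2K(M+1))e(t-)$ of $\Phi_\sigma(t,\cdot)$. This bounds $e(t)$, and the bound on $d$ follows from (\ref{FL}).
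\end{proof}

By Lemma \ref{ties}, we can fix $\eps_0\in(0,1)$ so that the masses of $\mu^{(k)}$ satisfy $D\ge\kappa/2$ whenever $\tau_k\le T$ and $e(\tau_k-)\le\eps_0$. For $d_0\le\eps\le\eps_0$, define the stopping time
\begin{equation}\label{theta}
\theta=\theta_\eps=T\wedge\inf\{t\le T:e(t)>\eps\}.
\end{equation}
Then $\{\tau_k\le\theta\}=\{\tau_k\le T,\ e(\tau_k-)\le\eps\}\in\cF_{k-1}$. On this set, each draw of the $k$th event selects any given particle with probability at most $2/(\kappa n)$. Lemma \ref{ties} and (\ref{efacts}) also give
\begin{equation}\label{overshoot}
e(\theta)\le C\eps,\qquad \sup_{t\le\theta}|\Lambda^n(t)-\Lambda(t)|\le C\eps,\qquad \Lambda^n(\theta)\le C.
\end{equation}

\begin{lemma}\label{moments}
On $\{\tau_k\le\theta\}$,
\begin{equation}\label{mean}
\big|\E[\xi^\sigma_k(y)\mid\cF_{k-1}]-\gamma^{l_k}_{\sigma,y}(\tau_k)\big|\le Ce(\tau_k-).
\end{equation}
For $I=(y,y']$, almost surely,
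\begin{equation}\label{var}
\sum_{k:\,\tau_k\le\theta}\E\big[(\xi^\sigma_k(y')-\xi^\sigma_k(y))^2\mid\cF_{k-1}\big]\le Cn(\rho(I)+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Write $l=l_k$, and let $(S_j,X_j)$ be the species and position of the $j$th draw. If the draws are distinct, then $\xi^\sigma_k(y)$ equals
\[
\sum_{j=1}^{K_l}\big(\one\{R^l_j(S_j)=\sigma\}-\one\{S_j=\sigma\}\big)\one\{X_j\le y+v_\sigma\tau_k\}.
\]
Given $\cF_{k-1}$, this sum has mean $g^l_\sigma(\mu^{(k)};y+v_\sigma\tau_k)$. The draws fail to be distinct with probability at most $K^2/(\kappa n)$, and both the sum and $\xi^\sigma_k(y)$ are bounded by $K$. Now (\ref{mean}) follows from (\ref{glip}), Lemma \ref{ties} and (\ref{efacts}).

The difference $\xi^\sigma_k(y')-\xi^\sigma_k(y)$ vanishes unless a draw is repeated or lies in $I+v_\sigma\tau_k$. By Lemma \ref{ties}, its conditional second moment is at most
\[
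C\Big(\frac1n+\sum_s\mu^{(k)}_s(I+v_\sigma\tau_k)\Big)\le C\big(\eps+p_{\sigma,I}(\tau_k)\big).
\]
The left side of (\ref{var}) is thus at most $Cn\big(\eps\Lambda^n(\theta)+\int_0^\theta p_{\sigma,I}\,d\Lambda^n\big)$. Integration by parts, Lemma \ref{growth}(d) and (\ref{overshoot}) give
\begin{equation}\label{pint}
\int_0^\theta p_{\sigma,I}\,d\Lambda^n\le\int_0^Tp_{\sigma,I}\,d\Lambda+C\eps\le\rho(I)+C\eps ,
\end{equation}
which proves (\ref{var}).
\end{proof}

\subsection{Concentration bounds for the martingale terms}

We recall Freedman's inequality \cite{Fre}. Let $Z$ be a martingale with $Z_0=0$. If its increments are bounded in absolute value by $a$, and the sum of their conditional variances is almost surely at most $v$, then
\begin{equation}\label{freedman}
\prob\Big(\sup_k|Z_k|>x\Big)\le2\exp\Big(-\frac{x^2}{2(v+ax)}\Big).
\end{equation}
The following lemma is an elementary instance of chaining for martingales; see \cite{vdG} for general results.

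\begin{lemma}\label{chain}
Let $\eta=2^{-m}$ for an integer $m\ge0$. For $u\in\{0,\eta,2\eta,\dots,1\}$, let $Z(u)$ be martingales in a common filtration, starting at zero, with $Z(0)\equiv0$. Suppose that for $u<u'$ the increments of $Z(u')-Z(u)$ are bounded in absolute value by $B/n$, and that the sum of their conditional variances is at most $B(u'-u)/n$. Then
\[
\prob\Big(\sup_{k,u}|Z_k(u)|>\eta\Big)\le21\exp\Big(-\frac{n\eta^2}{196B}\Big).
\]
\end{lemma}

\begin{proof}
For $0\le j\le m$ put $\eta_j=2^{-j/4}\eta/7$. Then $\sum_j\eta_j\le\eta$ and $\eta_j\le2^{-j}$. Each interval $(0,u]$ is a disjoint union of dyadic intervals, with at most one of each length $2^{-j}$. So if $|Z_k(u)|>\eta$, then for some $j$ the difference of $Z_k$ across a dyadic interval of length $2^{-j}$ exceeds $\eta_j$ in absolute value.

Let $a=n\eta^2/(196B)$. By (\ref{freedman}), the probability in question is at most
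\[
\sum_{j=0}^m2^{j+1}\exp\Big(-\frac{n\eta_j^2}{4B2^{-j}}\Big)=\sum_{j=0}^m2^{j+1}\exp(-a2^{j/2}).
\]
If $a\ge3$, the inequality $2^{j/2}\ge1+0.4j$ shows that this is at most $6\exp(-a)$. If $a<3$, then $21\exp(-a)>1$.
\end{proof}

For interior events we need the martingale $Y(t)=L^n_0(t)-\int_0^tb(N^n(r))\,dr$. For real $\lambda$, the process
\[
\exp\Big(\lambda nL^n_0(t)-(\exp(\lambda)-1)\,n\int_0^tb(N^n(r))\,dr\Big)
\]
is a positive martingale, and $\exp(\lambda)-1-\lambda\le\lambda^2$ if $|\lambda|\le1$. The maximal inequality with $\lambda=\pm\eta/(2+2\|b\|_\infty T)$ gives, for $0<\eta\le1$,
\begin{equation}\label{clock}
\prob\Big(\sup_{t\le T}|Y(t)|>\eta\Big)\le2\exp\Big(-\frac{n\eta^2}{4+4\|b\|_\infty T}\Big).
\end{equation}

\subsection{Proof of Theorem \ref{upper}}

\begin{prop}\label{eprop}
There are constants $C_1\ge1$ and $C,c>0$ such that
\[
\prob(e(T)>\eps)\le C\exp(-cn\eps^2)\qquad\text{whenever }C_1d_0\le\eps\le\eps_0 .
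\]
\end{prop}

\begin{proof}
Let $d_0\le\eps\le\eps_0$ and $\theta=\theta_\eps$. Let $\eta=2^{-m}$, with $m$ to be chosen. For $u\in\{0,\eta,\dots,1\}$ choose $y_u$ with $\rho((-\infty,y_u])=u\rho(\R)$, taking $y_0=-\infty$ and $y_1=\infty$. These points form a $\delta$-grid with $\delta=\eta\rho(\R)$. Define the martingales
\begin{equation}\label{Zdef}
Z^\sigma_k(u)=\frac1n\sum_{i\le k}\one\{\tau_i\le\theta\}\big(\xi^\sigma_i(y_u)-\E[\xi^\sigma_i(y_u)\mid\cF_{i-1}]\big).
\end{equation}
Let $\mathcal A$ be the event that $|Z^\sigma_k(u)|\le\eta$ for all $\sigma,k,u$, and $|Y(t)|\le\eta$ for all $t\le T$.

By (\ref{sumxi}), (\ref{mean}) and the Lipschitz property of $b$, on $\mathcal A$ the functions $\Phi^n$ and $L^n$ satisfy (\ref{h1})--(\ref{h3}) for $t\le\theta$, with
\[
\psi(t)=d_0+\eta+C\int_0^te(r-)\,d(\Lambda^n(r)+r).
\]
If $\delta\le\delta_0$, Lemma \ref{stab} gives $e(t)\le C(\psi(t)+\delta)$ for $t\le\theta$. By (\ref{gronwall}) and (\ref{overshoot}),
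\begin{equation}\label{closed}
e(\theta)\le C_2(d_0+\eta)\qquad\text{on }\mathcal A,
\end{equation}
where $C_2$ does not depend on $n$, $\eps$ or $\eta$. We may assume that $C_2\ge\rho(\R)/\delta_0$.

Now set $C_1=4C_2$, assume $C_1d_0\le\eps$, and choose $m$ so that
\begin{equation}\label{eta}
\frac{\eps}{8C_2}<\eta\le\frac{\eps}{4C_2}.
\end{equation}
Then $\delta\le\delta_0$, and $e(\theta)\le\eps/2$ on $\mathcal A$. If $\theta<T$, right-continuity would give $e(\theta)\ge\eps$. Hence $\theta=T$ and $e(T)\le\eps/2$ on $\mathcal A$.

It remains to estimate $\prob(\mathcal A^c)$. For $u<u'$, the increments of $Z^\sigma(u')-Z^\sigma(u)$ are bounded by $2K/n$. By (\ref{var}), the sum of their conditional variances is at most
\[
\frac Cn\big(\rho(\R)(u'-u)+\eps\big)\le\frac Cn\big(\rho(\R)+8C_2\big)(u'-u),
\]
where we used (\ref{eta}) and $\eta\le u'-u$. So Lemma \ref{chain} applies with $B$ independent of $n$ and $\eps$. Together with (\ref{clock}) and (\ref{eta}), it gives $\prob(\mathcal A^c)\le C\exp(-cn\eps^2)$.
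\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
We use only Proposition \ref{eprop} and the fact that the supremum in (\ref{upperineq}) is at most $\min\{2,4Me(T)\}$. Put $a=\min\{\eps_0/2,1/(8M)\}$ and $x=(C_1/a)d_0+\eps$. If $x>2$, the supremum cannot reach $x$. If $x\le2$, then $C_1d_0\le ax\le\eps_0$, and the supremum can reach $x$ only if $e(T)>ax$. By Proposition \ref{eprop}, this has probability at most $C\exp(-ca^2n\eps^2)$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{sec:lower}

We pair particles of one species across a fixed point, and show that with probability bounded below, a positive fraction of the pairs undergo exactly one mutation. Selection ignores position, so the member which mutates in each such pair is decided by a fair coin.

\subsection{Construction of the pairs}

Let $t_0=\max\{t:\Lambda(t)=0\}<T$. For each $l\in\cE$, choose a species $s_l$ with $w^l_{s_l}N_{s_l}(t_0)>0$, and let $x_l$ be a median of $\mu_{s_l}(t_0)$. These measures have no atoms. Hence there is $\alpha\in(0,1)$ such that, for all $l$, we have $w^l_{s_l}\ge\alpha$ and both intervals
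\begin{equation}\label{twoint}
(\alpha,x_l-\alpha],\qquad(x_l+\alpha,\infty)
\end{equation}
have $\mu_{s_l}(t_0)$-measure at least $2\alpha$.

Take $t_1\in(t_0,T]$ with $V(t_1-t_0)<\alpha$, and put $\lambda=\Lambda(t_1)$. This number is positive and tends to zero as $t_1\downarrow t_0$. We choose $t_1$ so that
\begin{equation}\label{lamsmall}
4K\lambda\le\alpha,\qquad 2C_3\lambda\le\frac{\alpha^2}{8(M+1)},
\end{equation}
where $C_3$, which appears in (\ref{drift}) below, depends only on $K$ and $\kappa$. Fix a type $l$ with $L_l(t_1)\ge\lambda/(M+1)$, write $s=s_l$, and put
\[
a=\frac{\alpha^2\lambda}{32(M+1)}.
\]

Next choose $\zeta\in(0,\eps_0]$ with $\zeta\le\lambda/(4M+4)$ and $C\zeta\le\lambda$, where $C$ is the constant in (\ref{overshoot}). Finally, let $\eps_1\le\min\{\zeta/C_1,a/3\}$. If $d_0\ge\eps_1$, the probability in Theorem \ref{lower} equals one. We therefore assume $d_0<\eps_1$, which forces $n>1/(2\eps_1)$ by (\ref{efacts}). By Proposition \ref{eprop}, we may fix $\eps_1$ so small that
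\begin{equation}\label{likely}
\prob(e(T)>\zeta)\le a\le\tfrac12 .
\end{equation}
In the rest of this section $\theta=\theta_\zeta$.

If $e(t_0)\le\zeta$, each interval in (\ref{twoint}) has $\mu^n_s(t_0)$-measure at least $2\alpha-2\zeta\ge\alpha$. In this case we use a deterministic rule to form $\lceil\alpha n\rceil$ disjoint pairs of particles of Species $s$, each with one member in each interval. If $e(t_0)>\zeta$, we form no pairs. Let $\Gamma(t)$ be the number of pairs whose two members have together undergone exactly one change of species during $(t_0,t]$. For $t\le t_0$ put $\Gamma(t)=0$.

\begin{lemma}\label{manypairs}
$\prob(\Gamma(t_1)\ge2an)\ge a$.
\end{lemma}

\begin{proof}
Consider the events with $t_0<\tau_k\le t_1\wedge\theta$. This condition is $\cF_{k-1}$-measurable, and it implies that the pairs were formed. By (\ref{overshoot}) there are at most $2\lambda n$ such events. Call a pair \emph{touched} once one of its members has changed species. During these events, at most $2K\lambda n$ pairs are touched.

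Call such an event \emph{irregular} if a draw falls in a touched pair, or if two draws fall on the same particle or in the same pair. Each draw selects a given particle with probability at most $2/(\kappa n)$, and $1/n\le2\zeta\le\lambda$. So the conditional probability of being irregular is at most $C\lambda$, with $C$ depending only on $K$ and $\kappa$.

An irregular event decreases $\Gamma$ by at most $K$. Since there are no trivial mutations, any other event increases $\Gamma$ by the number of draws which fall in untouched pairs. If $l_k=l$, then because $D_l\le1$, the first draw falls in an untouched pair with probability at least $2(\alpha-2K\lambda)w^l_s\ge\alpha^2$. The change $\Delta_k\Gamma$ at the $k$th event therefore satisfies
\begin{equation}\label{drift}
\E[\Delta_k\Gamma\mid\cF_{k-1}]\ge\alpha^2\one\{l_k=l\}-C_3\lambda .
\end{equation}

If $e(T)\le\zeta$, then $\theta=T$, and the number of events of type $l$ in $(t_0,t_1]$ is at least
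\[
n\Big(\frac\lambda{M+1}-2\zeta\Big)\ge\frac{n\lambda}{2(M+1)} .
\]
Summing (\ref{drift}) and using (\ref{likely}) and (\ref{lamsmall}), we obtain
\[
\E\,\Gamma(t_1\wedge\theta)\ge\frac{\alpha^2\lambda n}{4(M+1)}-2C_3\lambda^2n\ge4an .
\]
Since $\Gamma\le n$, it follows that $\prob(\Gamma(t_1\wedge\theta)\ge2an)\ge2a$. A second use of (\ref{likely}) removes the stopping time.
\end{proof}

\subsection{Symmetrization}

Condition on the history up to time $t_0$. The \emph{itinerary} of a particle is its species as a function of $t\in[t_0,t_1]$. The itineraries determine all positions. Since $V(t_1-t_0)<\alpha$, the left member of each pair stays in $(0,x_l]$ and the right member stays in $(x_l,\infty)$, whatever their itineraries.

In particular, paired particles trigger no boundary events, and their positions have no influence on any itinerary. The two members of a pair have the same species at time $t_0$, and the mutation rules are invariant under relabeling. Hence the joint law of all itineraries is unchanged if we exchange the two itineraries within any fixed set of pairs. It is therefore also unchanged if each pair is exchanged according to an independent fair coin.

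Let $\Gamma'\ge\Gamma(t_1)$ be the number of pairs with exactly one member in Species $s$ at time $t_1$. After the random exchanges, each of these pairs contributes an independent Bernoulli$(1/2)$ variable to $nF^n_s(t_1,x_l)$. The contributions of all other particles are unaffected. Thus $nF^n_s(t_1,x_l)$ has the law of $\Xi+\frac12\Sigma_{\Gamma'}$, where $\Xi$ is a function of the original trajectory and $(\Sigma_j)$ is a simple symmetric random walk independent of that trajectory. By the symmetry of $\Sigma_j$ and Lemma \ref{manypairs},
\begin{equation}\label{sym}
\prob\big(|F^n_s(t_1,x_l)-F_s(t_1,x_l)|\ge\eps\big)\ge a\inf_{j\ge2an}\prob(\Sigma_j\ge2n\eps).
\end{equation}

Since $\E\Sigma_i^2=i$ and $\E\Sigma_i^4\le3i^2$, the Paley--Zygmund inequality gives $\prob(\Sigma_i^2\ge i/4)\ge3/16$. By symmetry, $\prob(\Sigma_i\ge\sqrt i/2)\ge3/32$ for all $i\ge1$. Let $j\ge2an$ and $k=\lceil16n\eps^2/a\rceil$. Because $\eps\le a/3$, we have $k\le j$. Split the $j$ steps into $k$ blocks, each of length at least $j/(2k)$. With probability at least $(3/32)^k$, every block sum is at least half the square root of its length. In that case $\Sigma_j\ge\sqrt{kj/8}\ge2n\eps$. The right side of (\ref{sym}) is therefore at least
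\[
a\,(3/32)^{1+16n\eps^2/a},
\]
which proves Theorem \ref{lower}. \qed

\section{Proof of Theorem \ref{two}}\label{sec:two}

We now take the model (\ref{twomodel}) and $T=T_*$. Constants depend only on $\bar\mu$. The bound (\ref{glip}) is no longer available, because $D=N_2$ vanishes at $T_*$. We replace it with an estimate for sampling without replacement.

Let $n_2$ be the initial number of particles in Species 2. We may choose in advance the order in which they are to mutate. Let $X_1,\dots,X_{n_2}$ be their positions in this uniformly random order. For $k\le n_2$, the time $\tau_k$ is determined by the first $k-1$ choices, and we let $\cF_{k-1}$ be generated by these choices. The conditional distribution function of $X_k$ is the empirical distribution function $G_k$ of $X_k,\dots,X_{n_2}$. The quantity
\[
W_k=\frac1n\sum_{i\le k}\|G_i-G\|_\infty
\]
is also $\cF_{k-1}$-measurable.

\begin{lemma}\label{wor}
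For $\eta>0$, $\prob(W_{n_2}>2d_0+\eta)\le3\exp(-n\eta^2/4)$.
\end{lemma}

\begin{proof}
We may assume $n_2\ge1$. First,
\[
\frac{n_2}n\|G_1-G\|_\infty\le\|F^n_2(0,\cdot)-\bar F_2\|_\infty+\Big|\bar N_2-\frac{n_2}n\Big|\le2d_0 .
\]
So it suffices to estimate
\[
W'=\frac1n\sum_{j=1}^{n_2}j^{-1/2}U_j,\qquad U_j=\sqrt j\,\|G_{n_2-j+1}-G_1\|_\infty .
\]

We compare with sampling with replacement, following the idea of Hoeffding \cite[Theorem 4]{Hoe}. The last $j$ particles form a uniformly random subset $\mathcal U$ of size $j$. Independently, draw $j$ of the $n_2$ particles with replacement, and retain only the pattern of coincidences among the draws. Assign distinct members of $\mathcal U$, uniformly at random, to the classes of this pattern. The resulting $j$ positions are independent samples from $G_1$. Given $\mathcal U$, each is the position of a uniform member of $\mathcal U$. Their empirical distribution function $\hat G$ thus satisfies $\E[\hat G\mid\mathcal U]=G_{n_2-j+1}$. Jensen's inequality and (\ref{dkw}) give
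\[
\E\exp(U_j^2)\le\E\exp\big(j\|\hat G-G_1\|_\infty^2\big)\le1+\int_0^\infty2\exp(x-2x)\,dx=3 .
\]
Since $\sum_{j\le n_2}j^{-1/2}\le2\sqrt n$, convexity of $x\mapsto\exp(x^2)$ gives $\E\exp(n(W')^2/4)\le3$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
We write $G(I)$ and $G_k(I)$ for the measures of a set $I$. On $[0,T_*]$, put
\[
\gamma^1_{1,y}(r)=G(y-r),\qquad\gamma^1_{2,y}(r)=-G(y),\qquad p_{\sigma,I}(r)=G(I+v_\sigma r).
\]
Define $\rho$ by (\ref{rho}) with these $p_{\sigma,I}$, with $\Lambda=L$, and with $K/\kappa$ replaced by $1$. By (\ref{explicit}),
\[
\Phi_\sigma(t,y)=\bar F_\sigma(y)+\int_0^t\gamma^1_{\sigma,y}\,dL\qquad(t\le T_*).
\]
Statements (a)--(d) of Lemma \ref{growth} hold on $[0,T_*]$, with $\omega$ the modulus of continuity of $G$, because $G$ is monotone and vanishes on $(-\infty,0]$. The proof of Lemma \ref{stab} used only these facts and the Lebesgue part of $\rho$, so that lemma remains valid.

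Define $e$ and $\theta$ by (\ref{edef}) and (\ref{theta}), for $d_0\le\eps\le\eps_0:=1/2$. Lemma \ref{ties} did not use $\kappa$, so again $e(\theta)\le C\eps$. The number of mutations by time $t$ is $n\tilde L(t)$, where $\tilde L=L^n_1\wedge(n_2/n)$. On $[0,T_*]$ we have $L=L\wedge\bar N_2$, and therefore
\begin{equation}\label{Ltilde}
|\tilde L(t)-L(t)|\le|\Phi^n_1-\Phi_1|(t,t)+d_0 .
\end{equation}
For $k\le n_2$ with $\tau_k\le T_*$, we have $\xi^1_k(y)=\one\{X_k\le y-\tau_k\}$ and $\xi^2_k(y)=-\one\{X_k\le y\}$. Hence
\begin{equation}\label{mean2}
\big|\E[\xi^\sigma_k(y)\mid\cF_{k-1}]-\gamma^1_{\sigma,y}(\tau_k)\big|\le\|G_k-G\|_\infty .
\end{equation}
For $k>n_2$ we have $\xi^\sigma_k=0$.

Take $\eta=2^{-m}$ and the grid $(y_u)$ as in Proposition \ref{eprop}. Define $Z^\sigma$ by (\ref{Zdef}), with the indicator replaced by
\[
\chi_i=\one\{i\le n_2,\ \tau_i\le\theta,\ W_i\le\eps\}.
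\]
For $I=(y_u,y_{u'}]$, the sum of the conditional variances of the increments of $Z^\sigma(u')-Z^\sigma(u)$ is at most
\begin{equation}\label{var2}
\frac1{n^2}\sum_i\chi_i\,G_i(I+v_\sigma\tau_i)\le\frac1n\Big(\int_0^\theta p_{\sigma,I}\,d\tilde L+2\eps\Big)\le\frac1n(\rho(I)+C\eps).
\end{equation}
The last step follows from (\ref{Ltilde}) by integration by parts, as in (\ref{pint}).

Let $\mathcal A$ be the event that all $|Z^\sigma_k(u)|\le\eta$ and $W_{n_2}\le2d_0+\eta$. Suppose that $2d_0+\eta\le\eps$ and $\eta\rho(\R)\le\delta_0$. On $\mathcal A$, the condition $W_i\le\eps$ then holds for all $i\le n_2$. By (\ref{sumxi}), (\ref{Ltilde}) and (\ref{mean2}), the functions $\Phi^n$ and $\tilde L$ satisfy the hypotheses of Lemma \ref{stab} on $[0,\theta]$ with the constant $\psi=3d_0+2\eta$. This gives (\ref{closed}), and again we may take $C_2\ge\rho(\R)/\delta_0$.

Set $C_1=4C_2$, assume $C_1d_0\le\eps$, and choose $\eta$ by (\ref{eta}). Both suppositions are then satisfied, and as before $e(T_*)\le\eps/2$ on $\mathcal A$. By (\ref{var2}) and Lemmas \ref{chain} and \ref{wor}, $\prob(\mathcal A^c)\le C\exp(-cn\eps^2)$. Thus Proposition \ref{eprop} holds with $T=T_*$.

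Finally, $\Phi_2(T_*,\infty)=0$, so at most $ne(T_*)$ particles remain in Species 2 at time $T_*$. After this time each $\Phi^n_\sigma$ changes by at most $e(T_*)$, while $\Phi_\sigma$ is constant. By (\ref{FL}),
\[
\sup_{t\ge0}d(\mu^n(t),\mu(t))\le8e(T_*)=4Me(T_*).
\]
The argument which derived Theorem \ref{upper} from Proposition \ref{eprop} now applies unchanged.
\end{proof}

\section{Proof of Theorem \ref{wp}}\label{sec:wp}

We begin with existence for a truncated equation. Fix $0<\kappa<D(\bar N)$, and replace $D_l$ by $D_l\vee\kappa$ in (\ref{Adef}). The matrices $A^l$ are then Lipschitz on $[0,1]^M$, with entries bounded by $K/\kappa$. Their off-diagonal entries are nonnegative and their columns sum to zero. The bound $|g^l_\sigma|\le K$ still holds.

Let $\delta>0$ and $t_k=k\delta$. As in the scheme of \cite{K}, we alternate transport and mutation. Start from $\nu^\delta(0)=\bar\mu$, and on $[t_{k-1},t_k)$ translate each $\nu^\delta_\sigma$ with velocity $v_\sigma$. Define $\mu^\delta,\Phi^\delta,F^\delta,N^\delta,L^\delta,\Lambda^\delta$ from $\nu^\delta$ as in Section \ref{sec:model}. At time $t_k$, leave the mass in $(-\infty,0]$ unchanged and set
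\[
\mu^\delta(t_k)=P_k\,\mu^\delta(t_k-),\qquad
P_k=\mathrm{Id}+\sum_lA^l(N^\delta(t_k-))\big(L^\delta_l(t_k)-L^\delta_l(t_{k-1})\big).
\]
This is an explicit rule, since the mutation step does not alter $L^\delta$.

Take $\delta$ so small that $Q(V\delta)+\|b\|_\infty\delta\le\kappa/K$. The columns of $P_k$ sum to one, and we claim that its entries are nonnegative. Suppose that this holds for $P_1,\dots,P_{k-1}$. Translation, restriction to $(0,\infty)$, and multiplication by such matrices do not increase $q(\cdot,h)$. Also, mass which reaches the origin during $(t,t']$ lies in $(0,V(t'-t)]$ at time $t$. So the scheme satisfies (\ref{apriori}) for $t<t'\le t_k$. In particular $\Lambda^\delta(t_k)-\Lambda^\delta(t_{k-1})\le\kappa/K$, which proves the claim for $P_k$. By induction, the measures are nonnegative, have total mass one, and satisfy (\ref{apriori}) at all times.

By construction,
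\begin{equation}\label{scheme}
\Phi^\delta_\sigma(t,y)=\bar F_\sigma(y)+\sum_l\sum_{0<t_k\le t}g^l_\sigma\big(\mu^\delta(t_k-);y+v_\sigma t_k\big)\big(L^\delta_l(t_k)-L^\delta_l(t_{k-1})\big).
\end{equation}
Fix $T<\infty$. For $t,t'\le T$ with $|t-t'|\le h$, and $|y-y'|\le h$, (\ref{scheme}) and (\ref{apriori}) give
\[
|\Phi^\delta_\sigma(t,y)-\Phi^\delta_\sigma(t',y')|\le C\big(Q(V(h+\delta))+h+\delta\big),
\]
with $C$ independent of $\delta$. The tails are also controlled uniformly. Indeed, $\Phi^\delta_\sigma(t,y)=0$ for $y\le-VT$, and since speeds are bounded by $V$,
\[
\Phi^\delta_\sigma(t,\infty)-\Phi^\delta_\sigma(t,y)\le\sum_s\bar\mu_s((y-2VT,\infty)).
\]
By the Arzel\`a--Ascoli argument, along a sequence $\delta\to0$ the functions $\Phi^\delta_\sigma$ converge uniformly on $[0,T]\times\Rb$, for every $T$, to continuous functions $\Phi_\sigma$. These define nonnegative measures $\nu_\sigma(t)$ of total mass one.

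By (\ref{FL}) and the continuity of $b$, the functions $F^\delta$, $N^\delta$ and $L^\delta$ also converge uniformly, and (\ref{apriori}) passes to the limit. Each inner sum in (\ref{scheme}) is an integral against $dL^\delta_l$ over $(0,\delta\lfloor t/\delta\rfloor]$. Its integrand is a step function which converges uniformly to the continuous function $r\mapsto g^l_\sigma(\mu(r);y+v_\sigma r)$. Hence the limit satisfies the truncated version of (\ref{kin}). Let $T_\kappa\in(0,\infty]$ be the first time at which $D(N(t))=\kappa$. Up to that time the truncation is inactive, and we have a solution in the sense of Definition \ref{soldef} which satisfies (\ref{apriori}).

We turn to uniqueness. Let $\Phi$ be a solution on $[0,T]$ satisfying (\ref{apriori}), and let $\tilde\Phi$ be any solution on $[0,T]$ with the same data. Apply Section \ref{sec:det} to $\Phi$, with $\kappa$ a positive lower bound for $D$ along both solutions. Define $e$ by (\ref{edef}), with $\tilde\Phi$ and $\tilde L_0$ in place of $\Phi^n$ and $L^n_0$. By (\ref{glip}), the hypotheses of Lemma \ref{stab} hold on every grid with
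\[
\psi(t)=C\int_0^te(r)\,d(\tilde\Lambda(r)+r).
\]
Letting the mesh of the grid tend to zero gives $e\le C\psi$. Then $e\equiv0$ by (\ref{gronwall}).

The solutions constructed for different $\kappa$ therefore agree on their common intervals. As $\kappa\downarrow0$, the times $T_\kappa$ increase to a limit $T_*$, and they increase strictly as long as they are finite. We obtain a solution on $[0,T_*)$. Suppose that $T_*<\infty$. By (\ref{kin}), $\Phi_\sigma(t,-v_\sigma t)=0$ when $v_\sigma\ge0$. Thus $N_\sigma(t)=\Phi_\sigma(t,\infty)-\Phi_\sigma(t,-v_\sigma t)$ has total variation at most $(K+1)(1+\|b\|_\infty T_*)$ on $[0,T_*)$. So $D(N(t))$ has a limit as $t\uparrow T_*$, and the limit is zero because $D(N(T_\kappa))=\kappa$. By uniqueness and continuity, no solution in the sense of Definition \ref{soldef} extends to $T_*$. This completes the proof. \qed

\end{document}
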